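# Exact minimax regret for empirical Bayes estimation from exponential lifetimes under random censorship

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* primary 62C12, 62N02; secondary 62C20, 62G07

*Keywords:* Censored data; Derivative of a density; Empirical Bayes; Exact minimax constant; Mixture of exponentials

**Abstract.** We consider independently right censored exponential lifetimes whose rates have an unknown distribution on a known interval $[0,b]$. The Bayes estimator of the $d$-th power of a rate is a ratio of derivatives of the marginal survival function. We find the asymptotic minimax regret for learning this rule from $n$ observations, including the constant, for three families of censoring laws: regular tails that are exponential or heavier, regular Weibull-type tails, and power behaviour at a finite endpoint. For $d=1$ the regret is asymptotic to $b^2(\log n)^2/(2\pi^2n)$ without censoring, and to $(\log n/\log\log n)^4/(16T^2n)$ when follow-up ends at a fixed time $T$. One estimator attains the constants in all three families without knowing the censoring law. For the same families we find the exact minimax $L_2$-risk for the derivatives of the mixture density.

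## 1. Introduction

Derivatives of a density are usually estimated as a step towards something else. Bhattacharya (1967) needed them for Fisher's information. Singh (1977, 1979) developed further uses, notably empirical Bayes estimation in the sense of Robbins (1956). In a continuous exponential family the Bayes estimator of the natural parameter is determined by the score $f'/f$ of the marginal density. The *regret*, which is the excess risk due to not knowing the prior, is therefore a weighted error in estimating this score.

Singh (1979) obtained regret rates close to $n^{-1}$ and conjectured that $n^{-1}$ itself is unattainable. Bounds within a power of $\log n$ of this rate were given by Li, Gupta, and Liese (2005) and, for normal means, by Jiang and Zhang (2009). Polyanskiy and Wu (2021) confirmed the conjecture in the normal and Poisson models and found the order of the minimax regret in the latter. Kang, Polyanskiy, and Teh (2026) treat functions of the parameter and review recent improvements. These results concern orders of magnitude. We know of no model in which the constant of the minimax squared error regret over all priors on an interval has been found.

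For lifetimes the basic model is a mixture of exponential distributions (Proschan, 1963; Jewell, 1982), and the data are typically censored. Empirical Bayes rules for censored data were studied by Susarla and Van Ryzin (1986). Following Li (2008), Shirazi, Chaubey, Doosti, and Nirumand (2012) estimated density derivatives by thresholding Kaplan–Meier integrals of wavelets, with scores as one motivation. Their analysis concerns rates over Besov classes, on an interval that stops short of the end of follow-up. Exact constants are known for estimating an analytic density at a point (Golubev & Levit, 1996; Belitser, 1998, under censoring).

In this paper we determine the minimax regret, with its constant, for exponential lifetimes with rates in $[0,b]$. We do so for every posterior moment and for three families of censoring laws, which include complete data and the exponential, gamma, Weibull, lognormal, uniform and fixed-time laws. We also prove that the regret for the rate is at least of order $(\log n)^2/n$ under *every* law of a positive censoring time. This settles Singh's question for the present model.

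Section 2 describes the model and the censoring laws. Section 3 gives the estimator and the main results, and Section 4 evaluates them in examples. The proofs are in the Appendix.

## 2. Preliminaries on exponential mixtures and censoring laws

### 2.1. The model and the regret

Fix $b>0$ and an integer $d\ge1$. Let $\mathcal P$ be the set of probability measures on $[0,b]$. A unit has rate $\theta\sim\Pi\in\mathcal P$ and lifetime $X$ with $P(X>x\mid\theta)=e^{-\theta x}$. The value $\theta=0$ describes a unit that never fails. The marginal survival function and density are

$$S(x)=1-F(x)=\int e^{-\theta x}\,\Pi(d\theta),\qquad f(x)=f_\Pi(x)=\int\theta e^{-\theta x}\,\Pi(d\theta).$$

Thus $f$ is nonincreasing, and

$$f\le bS,\qquad f(y)\le e^{b|x-y|}f(x).\tag{2.1}$$

The censoring time $Y\in(0,\infty]$ has law $G$ and is independent of $(\theta,X)$. We observe $Z=X\wedge Y$ and $\delta=I(X<Y)$. Put

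$$R(t)=P(Y\ge t),\qquad Q=-\log R,\qquad H=SR.$$

The Bayes rule $m(Z,\delta)=E(\theta^d\mid Z,\delta)$ is

$$m(z,1)=(-1)^d\frac{f^{(d)}(z)}{f(z)},\qquad m(z,0)=(-1)^{d-1}\frac{f^{(d-1)}(z)}{S(z)}.$$

Let a rule $\hat m$ be built from $n$ independent copies of $(Z,\delta)$ and applied to a new unit. Its regret is

$$\begin{aligned}\operatorname{Reg}(\hat m;\Pi,G)&=E\{\hat m(Z,\delta)-\theta^d\}^2-E\{m(Z,\delta)-\theta^d\}^2\\&=E\int(\hat m-m)^2(x,1)\,f(x)R(x)\,dx+E\int(\hat m-m)^2(z,0)\,S(z)\,G(dz).\end{aligned}\tag{2.2}$$

The minimax regret is $\operatorname{Reg}_n^*(G)=\inf_{\hat m}\sup_{\Pi\in\mathcal P}\operatorname{Reg}(\hat m;\Pi,G)$. In this infimum the rule may depend on $G$.

### 2.2. Censoring laws

**Definition 2.1.** The law $G$ has a *regular tail* if $R>0$ on $[0,\infty)$ and, on some half-line $[t_0,\infty)$, $Q$ is locally absolutely continuous with $tQ'(t)\le C\{1+Q(t)\}$. The law is of

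- *type A* if it has a regular tail and $Q(t)/t\to c\in[0,\infty)$;
- *type B* if it has a regular tail and $Q(t)/t^\beta\to c\in(0,\infty)$ for some $\beta>1$;
- *type C* if $Y\le T<\infty$ and, for some $\gamma\ge0$, $R(t)/(T-t)^\gamma$ has a finite positive limit as $t\uparrow T$.

These conditions restrict only the right tail. Complete data are of type A with $c=0$. We set $\beta=1$ for type A and $\beta=\infty$ for type C.

**Definition 2.2.** Write $\ell=\log n$ and, for types B and C, $k_n=\ell/\{2(1-1/\beta)\log\ell\}$. Let $\mathbb K(s)=\int_0^{\pi/2}(1-s^2\sin^2u)^{-1/2}du$. Define

$$\kappa_n=\begin{cases}\dfrac{(2b+c)\,\ell}{4\,\mathbb K\big(c/(2b+c)\big)}&\text{for type A},\\[3mm]\Big(\dfrac{2\beta}{2\beta-1}\Big)^2\Big(\dfrac{c\,\Gamma(\beta+1/2)}{2\sqrt\pi\,\Gamma(\beta)}\Big)^{1/\beta}k_n^{2-1/\beta}&\text{for type B},\\[3mm]k_n^2/T&\text{for type C}.\end{cases}$$

Let $\omega=1$ for types A and B, and $\omega=1+(2d-1)\int_0^1u^\gamma(1-u)^{2d-2}du$ for type C. Finally, put

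$$C_d=\frac1{2d(2d-1)\{(d-1)!\}^2}.$$

## 3. An estimator of the *d*-th derivative and of the Bayes rule

Split the sample into its first $n_1=\lfloor n\ell^{-1/4}\rfloor$ observations and the rest. Let $\hat S_1$ and $\hat S_2=1-\hat F_2$ be the Kaplan–Meier estimators of $S$ from the two parts. Let $\hat H(t)$ be the proportion of the first part with $Z_i\ge t$, and put

$$h_n=\ell^{7/4}/n,\qquad\hat\tau=\sup\{t:\hat H(t)\ge h_n\},\qquad\hat R=\hat H/\hat S_1\ \text{ on }[0,\hat\tau].$$

We estimate $f^{(j)}(x)$ by a Kaplan–Meier integral. Its weight function minimizes a bound on the error, as in the minimax linear estimators of Donoho (1994). For $\psi\in L_2(0,\infty)$ define

$$J_j(x,\psi)=\sup_{\Pi\in\mathcal P}\frac{\big|\int_0^\infty\psi f_\Pi-f_\Pi^{(j)}(x)\big|+\big(n^{-1}\int_0^{\hat\tau}\psi^2f_\Pi/\hat R\big)^{1/2}+\big(\hat S_1(\hat\tau)\int_{\hat\tau}^\infty\psi^2f_\Pi\big)^{1/2}}{\{f_\Pi(x)+n^{-2}\}^{1/2}}.\tag{3.1}$$

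The three terms account for bias, variance and truncation at $\hat\tau$. The criterion is convex and continuous in $\psi$.

Fix a sequence of continuous, compactly supported functions that is dense in $L_2$. Let $\psi_{j,x}$ be its first member whose criterion is within $n^{-2}$ of the infimum, and write $J_j(x)=J_j(x,\psi_{j,x})$. For $x\le\hat\tau\wedge n$ set

$$\hat f^{(j)}(x)=\int_{[0,\hat\tau]}\psi_{j,x}\,d\hat F_2,\qquad 0\le j\le d.\tag{3.2}$$

Let $[u]_M$ be the point of $[0,M]$ nearest to $u$, and let $M(x)=\min\{b,(d+4)\ell/x\}^d$. The empirical Bayes rule is

$$\hat m(x,1)=\Big[\frac{(-1)^d\hat f^{(d)}(x)}{\hat f^{(0)}(x)}\Big]_{M(x)},\qquad\hat m(x,0)=\Big[\frac{(-1)^{d-1}\hat f^{(d-1)}(x)}{\hat S_2(x)}\Big]_{b^d}.\tag{3.3}$$

A ratio is taken to be zero if its denominator is not positive, and all estimates are zero for $x>\hat\tau\wedge n$. The construction uses $b$ and $d$, but nothing about $G$.

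**Theorem 3.1.** *Fix $b>0$, $d\ge1$ and $G$, and let $n\to\infty$.*

(i) *If $G$ is of type A, B or C, then the rule (3.3) satisfies*

$$\operatorname{Reg}_n^*(G)\sim\sup_{\Pi\in\mathcal P}\operatorname{Reg}(\hat m;\Pi,G)\sim\omega\,C_d\,\frac{\kappa_n^{2d}}n.$$

(ii) *For every law $G$ on $(0,\infty]$,*

$$\operatorname{Reg}_n^*(G)\ge\{1-o(1)\}\frac{C_d}n\Big(\frac{b\log n}\pi\Big)^{2d}.$$

*This bound is attained for type A with $c=0$, and in particular for complete data.*

The next result concerns the loss used by Shirazi et al. (2012).

**Theorem 3.2.** *Let $d\ge1$, let $G$ be of type A, B or C, and let $0<T_0<\infty$ satisfy $P(Y>T_0)>0$. Then*

$$\inf_{\hat g}\sup_{\Pi\in\mathcal P}E\int_0^{T_0}(\hat g-f_\Pi^{(d)})^2\sim b\,C_d\,\frac{\kappa_n^{2d}}n.$$

*The estimator (3.2), truncated to $[-b^{d+1},b^{d+1}]$, attains this risk asymptotically.*

**Remark 3.1.** The proof reduces the problem to a finite-dimensional space that is closed under differentiation. To first order, $n\operatorname{Reg}_n^*$ is the squared Hilbert–Schmidt norm of the $d$-th derivative on this space. After division by $\kappa_n$, differentiation converges up to sign to the Volterra operator, which produces $C_d$. This part of the regret comes from failures close to time zero. For type C the end of follow-up contributes a second operator, which produces $\omega$.

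**Remark 3.2.** The results are asymptotic for fixed $b$ and $G$. The neglected terms are smaller only by logarithmic or iterated logarithmic factors, so we make no claim about accuracy at moderate sample sizes. For laws outside the three types we prove only the lower bound in Theorem 3.1(ii).

## 4. Examples

Table 1 evaluates Theorem 3.1 for the failure rate itself.

**Table 1.** Asymptotic value of $n\operatorname{Reg}_n^*(G)$ for $d=1$, with $\ell=\log n$.

| Censoring law | $n\operatorname{Reg}_n^*(G)$ |
|---|---|
| None, lognormal or Pareto | $b^2\ell^2/(2\pi^2)$ |
| Exponential or gamma with rate $c$ | $(2b+c)^2\ell^2/\{32\,\mathbb K(c/(2b+c))^2\}$ |
| Rayleigh, $R(t)=e^{-ct^2}$ | $(16c/27)(\ell/\log\ell)^3$ |
| Uniform on $(0,T)$ | $3(\ell/\log\ell)^4/(64T^2)$ |
| $Y\le T$ with an atom at $T$ | $(\ell/\log\ell)^4/(16T^2)$ |

The two examples below use the censoring laws from the simulations of Shirazi et al. (2012).

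**Example 1.** For uniform censoring on $(0,1)$, the minimax regret is asymptotic to $3(\ell/\log\ell)^4/(64n)$, whatever the value of $b$. It is of larger order than for complete data. Two thirds of it come from the start of follow-up and one third from the end.

**Example 2.** For exponential censoring with mean 5 and $b=1$, the order is the same as for complete data. The constant is multiplied by $\{1.1\pi/(2\mathbb K(1/11))\}^2\approx1.205$.

## Appendix. Proofs of Theorems 3.1 and 3.2

We first prove five lemmas, then the upper bounds, and then the lower bounds. Throughout, $\eta>0$ is a small fixed number that tends to zero after $n\to\infty$. Constants, including those in $\lesssim$, may depend on $b,d,G$ and $\eta$. All bounds are uniform in $\Pi$.

### A.1. Kaplan–Meier integrals

Let $\tau=\sup\{t:H(t)\ge h_n/2\}\in(0,\infty]$. The first lemma uses the martingale representation of Gill (1980) and an identity of Efron and Johnstone (1990).

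**Lemma A.1.** *Consider either subsample, with size $n'$ and estimators $\hat H$ and $\hat S=1-\hat F$. There is an event $\mathcal E$ of probability $1-o(n^{-1})$ on which $\hat H/H$ and $\hat S/S$ equal $1+o(1)$ uniformly on $[0,\tau]$, and $\hat H<h_n$ beyond $\tau$. For bounded $\psi$ with compact support in $[0,\tau]$, and for $z\le\tau$,*

$$E\Big[\Big(\int\psi\,d(\hat F-F)\Big)^2;\mathcal E\Big]\le\frac{1+o(1)}{n'}\int\frac{\psi^2f}R,\qquad E[(\hat S-S)^2(z);\mathcal E]\lesssim\frac{S(z)}{n'R(z)}.$$

*Proof.* Put $\epsilon=\ell^{-1/8}$, so that $n'H(\tau)\epsilon^2\gtrsim\ell^{5/4}$. The process $\hat H/H$ is a martingale. By the inequalities of Doob and Chernoff, $|\hat H/H-1|\le\epsilon$ on $[0,\tau]$ outside an event of probability $o(n^{-1})$. Since $P(Z>\tau)\le h_n/2$, Chernoff's bound also gives the assertion beyond $\tau$.

Let $\mathcal M$ be the counting process of observed failures minus its compensator $\int n'\hat Hf/S$. While $\hat H>0$, the ratio $L=\hat S/S$ satisfies $dL=-L_-\,d\mathcal M/(n'\hat H)$. Define

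$$U(t)=-\int_0^{t\wedge\tau}I\{\hat H\ge(1-\epsilon)H,\ L_-\le1+\epsilon\}\frac{L_-\,d\mathcal M}{n'\hat H}.$$

Then $d\langle U\rangle\le\{1+o(1)\}f\,dt/(n'S^2R)$, so $\langle U\rangle(t)\lesssim1/\{n'H(t)\}$. The jumps of $U$ are $O(1/\{n'H(\tau)\})$.

For a martingale with predictable variation at most $v$ and jumps at most $a$, Bernstein's inequality gives $P(\sup|U|>x)\le2\exp\{-x^2/(2v+2ax)\}$ (Shorack & Wellner, 1986, Appendix B). Hence $\sup|U|\le\epsilon/2$ outside an event of probability $o(n^{-1})$.

Let $\mathcal E$ be the intersection of these three good events. On $\mathcal E$ we have $L=1+U$ up to and including the first time that $L$ exceeds $1+\epsilon$. There is therefore no such time in $[0,\tau]$. This proves the assertions about $\hat S$.

Put $\Psi(y)=\int_y^\infty\psi f$ and $\tilde\psi=\psi-\Psi/S$. Since $d\hat F=Lf\,dt-S\,dL$, Fubini's theorem gives $\int\psi\,d(\hat F-F)=-\int\tilde\psi S\,dU$ on $\mathcal E$. The second moment of the right side is at most $\{1+o(1)\}\int\tilde\psi^2f/(n'R)$.

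Finally, $\tilde\psi^2f=\psi^2f+(\Psi^2/S)'$, so $\int_t^\infty\tilde\psi^2f\le\int_t^\infty\psi^2f$ for every $t$. As $1/R$ is nondecreasing, $\int\tilde\psi^2f/R\le\int\psi^2f/R$. □

### A.2. Spaces closed under differentiation

The next lemma is a form of the classical asymptotic solution of Zolotarev's problem by Fekete points (see Saff & Totik, 1997).

**Lemma A.2.** *Let $0<\alpha<\alpha'$. For $0<\varepsilon<1$ there are distinct $\lambda_0,\dots,\lambda_{k-1}\in[\alpha,\alpha']$ such that*

$$\max_{\lambda\in[\alpha,\alpha']}\prod_i\Big|\frac{\lambda-\lambda_i}{\lambda+\lambda_i}\Big|\le\varepsilon\le\min_j\prod_{i\ne j}\Big|\frac{\lambda_j-\lambda_i}{\lambda_j+\lambda_i}\Big|.\tag{A.1}$$

*As $\varepsilon\to0$, we have $k=O(\log(1/\varepsilon))$ and $2\sum\lambda_j\sim\alpha'\log(1/\varepsilon)/\mathbb K(\alpha/\alpha')$.*

*Proof.* Maximize $\varepsilon^{-k}\prod_{i<j}|(\lambda_i-\lambda_j)/(\lambda_i+\lambda_j)|$ over both $k$ and the points. Each factor is at most $(\alpha'-\alpha)/(\alpha'+\alpha)<1$, so a maximum exists. Adding or removing a point cannot increase it. This gives (A.1), whose right half gives the bound on $k$.

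Consider the Green kernel $\log|(z+\lambda)/(z-\lambda)|$ of the right half-plane. We use two standard facts (Saff & Totik, 1997, Section II.5). The energy $\mathcal I$ of a nonzero difference of finite-energy measures is positive. There is also a measure $\nu^*$ on $[\alpha,\alpha']$ whose potential equals one on that interval.

Let $\nu$ be a weak limit of $\nu_\varepsilon=\sum\delta_{\lambda_j}/\log(1/\varepsilon)$, and write $|\nu|$ for its mass. By the left half of (A.1), the potential of $\nu_\varepsilon$ is at least one on the interval. Integration against $\nu^*$ gives $|\nu|\ge|\nu^*|$. The right half gives $\mathcal I(\nu)\le|\nu|$, after truncating the kernel and passing to the limit. Thus

$$\mathcal I(\nu-\nu^*)=\mathcal I(\nu)-2|\nu|+|\nu^*|\le0,$$

and $\nu=\nu^*$.

The potential of $\nu^*$ is the bounded harmonic function that equals zero on the imaginary axis and one on $[\alpha,\alpha']$. By the Schwarz–Christoffel formula, its value at $x>\alpha'$ is

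$$\frac{\alpha'}{\mathbb K(\alpha/\alpha')}\int_x^\infty\frac{dt}{\sqrt{(t^2-\alpha^2)(t^2-\alpha'^2)}}.$$

Comparing coefficients of $1/x$ at infinity gives $2\int\lambda\,d\nu^*=\alpha'/\mathbb K(\alpha/\alpha')$. □

We now choose a weight $w$ and a space $V\subset L_2(w)$ of dimension $k$. Upper signs serve for the upper bounds and lower signs for the lower bounds. For types A and B put $c'=c\pm2\eta$.

- *Type A.* Let $w(x)=e^{-c'x}$. Apply Lemma A.2 to $[c/2+\eta,\ b+c/2\pm\eta]$ with $\varepsilon=n^{-(1\pm\eta)/2}$. Let $V$ be spanned by the $e^{-\theta_jx}$, where $\theta_j=\lambda_j-c'/2$. Then $\theta_j\in[0,b]$ for the upper sign and $\theta_j\in[2\eta,b]$ for the lower.
- *Type B.* Let $w(x)=\exp(-c'x^\beta)$, and let $V$ consist of the polynomials of degree less than $k=\lceil(1\pm\eta)k_n\rceil$.
- *Type C.* Let $w(x)=(1-x/T)^\gamma$ on $[0,T]$ and zero beyond. Define $V$ as for type B.

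Write $\|\cdot\|$ for the norm of $L_2(w)$. Orthonormalize the exponentials or monomials in order, obtaining $e_0,\dots,e_{k-1}$ with $a_j=e_j(0)\ge0$. Let $D$ be differentiation on $V$, and put

$$K_j(x,y)=\sum_{i<j}e_i(x)e_i(y),\qquad K=K_k,\qquad\kappa=\sum_{j<k}a_j^2,\qquad\Lambda=\|D^d\|_{HS}^2.$$

Then $\mu_n(dx,dy)=\Lambda^{-1}\{\partial_x^dK(x,y)\}^2w(x)w(y)\,dx\,dy$ is a probability measure.

The passage from differentiation matrices to Volterra operators in the next proof is borrowed from work on Markov-type inequalities (Shampine, 1965; Böttcher & Dörfler, 2010). For exponential sums, the matrix appears in Borwein, Erdélyi, and Zhang (1994).

**Lemma A.3.** *For either sign, $\kappa/\kappa_n$ has a limit, and this limit tends to one as $\eta\to0$. Moreover,*

$$\|D\|_{HS}\lesssim\kappa,\qquad\Lambda\sim\omega C_d\kappa^{2d}.$$

*The measure $\mu_n$ converges weakly to $\delta_{(0,0)}$ for types A and B, and to $\omega^{-1}\delta_{(0,0)}+(1-\omega^{-1})\delta_{(T,T)}$ for type C.*

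*Proof.* The entries $D_{ij}=\langle De_j,e_i\rangle$ vanish for $i>j$. Integration by parts gives

$$D_{ij}+D_{ji}=-a_ia_j+\int e_ie_j\,d(-w).\tag{A.2}$$

Let $N_{ij}=a_ia_jI(i<j)$. Divide $[0,1]$ into consecutive intervals of lengths $a_j^2/\kappa$, and identify $e_j$ with the normalized indicator of the $j$-th interval. In each case below, $\max a_j^2=o(\kappa)$. Hence $N/\kappa$ converges in Hilbert–Schmidt norm to the operator with kernel $I(s<t)$, and

$$\kappa^{-2d}\|N^d\|_{HS}^2\to\iint_{0<s<t<1}\frac{(t-s)^{2d-2}}{\{(d-1)!\}^2}\,ds\,dt=C_d.\tag{A.3}$$

For types A and B we evaluate $\kappa$ and show that, for every $t>0$,

$$\|D+N\|_{HS}=o(\kappa),\qquad\max_{j\le k}\int_t^\infty K_j(0,x)^2w(x)\,dx=o(\kappa).\tag{A.4}$$

This suffices. The first relation and (A.3) give $\Lambda$. Also,

$$Ne_j=a_jK_j(0,\cdot),\qquad N^*e_j=a_j(K-K_{j+1})(0,\cdot).$$

So $I_{(t,\infty)}D$ and $I_{(t,\infty)}D^*$ have Hilbert–Schmidt norms $o(\kappa)$. Therefore $\Lambda\mu_n(x>t)=\|I_{(t,\infty)}D^d\|_{HS}^2$ and $\Lambda\mu_n(y>t)=\|I_{(t,\infty)}(D^*)^d\|_{HS}^2$ are both $o(\kappa^{2d})$.

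*Type A.* Here $D_{jj}=-\theta_j$, and the integral in (A.2) is $c'I(i=j)$. Hence $a_j^2=2\lambda_j$ and $D+N=-\operatorname{diag}(\theta_j)$. Lemma A.2 gives $\kappa$ and the first part of (A.4).

For the second part, take any sequence $j=j(n)$ along which $K_j(0,0)/\kappa\to s\in[0,1]$. The Laplace transform of $K_j(0,\cdot)\sqrt w$ is a proper rational function with poles among the $-\lambda_i$, $i<j$. By the reproducing property it equals one at the corresponding points $\lambda_i$. It is therefore

$$1-\prod_{i<j}\frac{z-\lambda_i}{z+\lambda_i}.$$

It follows that the functions $\kappa^{-1}K_j(0,x/\kappa)\sqrt{w(x/\kappa)}$ have Laplace transforms tending to $1-e^{-s/z}$. Their squared $L_2(dx)$ norms tend to $s$. By Plancherel's theorem, their weak limit has squared norm

$$\frac1{2\pi}\int_{\mathbb R}4\sin^2\{s/(2u)\}\,du=s.$$

The convergence is thus strong, and their mass beyond $\kappa t$ tends to zero. This proves (A.4).

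*Type B.* The $e_j(v^2)$ are the even orthonormal polynomials for the weight $|v|\exp(-c'|v|^{2\beta})$ on $\mathbb R$. By the theorem of Lubinsky, Mhaskar, and Saff (1988) on Freud's conjecture, the recurrence coefficients $A_j$ of this weight are asymptotic to a positive multiple of $j^{1/(2\beta)}$.

The recurrence then gives $\int x^pe_j^2w\sim\binom{2p}pA_{2j}^{2p}$ for each integer $p\ge0$. Put $T_j=4A_{2j}^2$. Under the density $e_j^2w$, the variable $x/T_j$ converges with all moments to the arcsine law on $[0,1]$. Thus, for real $p\ge0$,

$$\int x^pe_j^2w\sim T_j^p\,\frac{\Gamma(p+1/2)}{\sqrt\pi\,\Gamma(p+1)}.$$

Integration by parts gives $c'\beta\int x^\beta e_j^2w=2j+1$ and $c'\beta\int x^{\beta-1}e_j^2w=a_j^2$. Consequently,

$$T_j^\beta\sim\frac{2\sqrt\pi\,\Gamma(\beta)\,j}{c'\,\Gamma(\beta+1/2)},\qquad a_j^2\sim\frac{4\beta}{2\beta-1}\frac j{T_j},\qquad\kappa\sim\Big(\frac{2\beta}{2\beta-1}\Big)^2\frac{k^2}{T_k}.$$

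By (A.2) and Bessel's inequality,

$$\|D+N\|_{HS}^2\lesssim\sum_j\|x^{\beta-1}e_j\|^2\lesssim k^{3-2/\beta}=o(\kappa^2).$$

The Christoffel–Darboux formula reads

$$(x-y)K_j(x,y)=\langle xe_{j-1},e_j\rangle\{e_j(x)e_{j-1}(y)-e_{j-1}(x)e_j(y)\}.\tag{A.5}$$

It gives $\int xK_j(0,x)^2w\lesssim T_ja_ja_{j-1}\lesssim k=o(\kappa)$, which completes (A.4).

*Type C.* The $e_j$ are Jacobi polynomials, for which (Szegő, 1975)

$$a_j^2=\frac{2j+\gamma+1}T,\qquad r_j:=\frac{e_j(T)}{e_j(0)}=(-1)^j\binom{j+\gamma}j,\qquad\max_{[0,T]}|e_j|=|e_j(T)|.$$

In particular, $\kappa\sim k^2/T$.

For $i\le j$ we have $\int e_ie_j\,d(-w)=e_i(T)\int e_j\,d(-w)$. This is clear for $\gamma=0$, when $-dw=\delta_T$. For $\gamma>0$ it holds because $-w'=\gamma w/(T-x)$ and $\{e_i(x)-e_i(T)\}/(T-x)$ has degree less than $j$. The case $i=j$ of (A.2) now gives $\int e_j\,d(-w)=a_j^2/e_j(T)$. Hence

$$D=-N+\Sigma\tilde N\Sigma,\qquad\tilde N_{ij}=N_{ij}|r_i/r_j|,\qquad\Sigma=\operatorname{diag}((-1)^j).$$

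In the identification above, $\tilde N/\kappa$ converges to the kernel $(s/t)^{\gamma/2}I(s<t)$, while $\Sigma$ tends weakly to zero. So $N\Sigma\tilde N$ and $\tilde N\Sigma N$ are $o(\kappa^2)$ in Hilbert–Schmidt norm. In the same norm,

$$D^d=(-N)^d+\Sigma\tilde N^d\Sigma+o(\kappa^d).\tag{A.6}$$

Inserting the factor $(s/t)^\gamma$ in (A.3) shows that $\|\tilde N^d\|_{HS}^2\sim(\omega-1)C_d\kappa^{2d}$.

Next, $\Sigma\tilde N\Sigma e_j=a_j^2K_j(T,\cdot)/e_j(T)$. By (A.5),

$$\|xN\|_{HS}^2+\|(T-x)\Sigma\tilde N\Sigma\|_{HS}^2\lesssim\sum_ja_j^4=o(\kappa^2).$$

The two main terms in (A.6) thus concentrate at $x=0$ and $x=T$, respectively. This gives $\Lambda$ and the limit of the first marginal of $\mu_n$.

Finally, the formula for the entries of $D$ gives $\|e_j'\|\le2a_j\sqrt\kappa$ for $j\le k$. Differentiating (A.5) $d$ times therefore shows that $(x-y)\partial_x^dK$ has norm $o(\kappa^d)$ in $L_2(w\otimes w)$. Hence $\mu_n$ concentrates on the diagonal. □

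For the upper sign $w$ is nonincreasing, so every $v\in V$ satisfies

$$v(x)^2w(x)\le v(0)^2+2\|v\|\|v'\|\lesssim\kappa\|v\|^2.$$

Together with $\|D\|\lesssim\kappa$ and the bound on Jacobi polynomials, this gives, for $j\le d$,

$$\|\partial_x^jK(x,\cdot)\|^2\lesssim\begin{cases}\kappa^{2j+1}&\text{for }x\le1\text{, types A and B},\\\ell^{\,C}&\text{for }x\le T\text{, type C}.\end{cases}\tag{A.7}$$

**Lemma A.4.** (i) *For the upper sign, uniformly in $\theta\in[0,b]$, $j\le d$ and $x$ as in (A.7),*

$$\int\partial_x^jK(x,y)e^{-\theta y}w(y)\,dy=(-\theta)^je^{-\theta x}+o(n^{-1/2}).$$

(ii) *For the lower sign, there are a set $\Theta\subset[0,b]$ of $O(\ell)$ points and a linear map $g\mapsto\sigma_g$ from $V$ to signed measures of total mass zero on $\Theta$ with the following property. If $\tilde g(x)=\int\theta e^{-\theta x}\sigma_g(d\theta)$, then for large $n$*

$$\|\sigma_g\|_{TV}\le n^{1/2-\eta/3}\|g\|,\qquad\max_{j\le d}\|(\tilde g-g)^{(j)}\|\le n^{-1/4}\|g\|.$$

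*Proof.* For type A we use Müntz's formula. The $L_2(0,\infty)$ distance from $e^{-\lambda x}$ to the span of the $e^{-\lambda_ix}$ is $(2\lambda)^{-1/2}\prod_i|(\lambda-\lambda_i)/(\lambda+\lambda_i)|$.

By (A.1), the error in projecting $e^{-\theta x}$ on $V$ has norm $O(\varepsilon)$. This error lies in the space obtained by adding one exponential to $V$. The formula for $D$ holds in that space too, and hence so does (A.7). This proves (i).

For $g=\sum c_je^{-\theta_jx}$, the same formula and the right half of (A.1) give $|c_j|\lesssim\|g\|/\varepsilon$. Take $\sigma_g=\sum(c_j/\theta_j)(\delta_{\theta_j}-\delta_0)$. Then $\tilde g=g$, which proves (ii).

For types B and C we have

$$\|x^p\|\le C^pp^{p/\beta}\quad(p\ge1),\qquad C^kk^{k(1-1/\beta)}=n^{(1\pm\eta)/2+o(1)}.$$

The Taylor remainder of $e^{-\theta x}$ after $k$ terms is at most $(bx)^k/k!$. Its norm, and its first $d$ derivatives on bounded intervals, are therefore at most $n^{-(1+\eta)/2+o(1)}$. Since $K$ reproduces the Taylor polynomial, (i) follows from (A.7).

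For (ii), write $g=\sum_{j<k}c_jx^j$. We have $w\ge C^{-k}$ on $[0,k^{1/\beta}]$ for type B, and on $[0,T/2]$ for type C. Expansion in Legendre polynomials on that interval gives $|c_j|\le C^kk^{-j/\beta}\|g\|$.

Let $\Theta=\{ib/(2k):0\le i\le2k\}$ and put $c_j=0$ for $j\ge k$. Define $\sigma_g$ by

$$\int d\sigma_g=0,\qquad\int\theta^{j+1}d\sigma_g=(-1)^jj!\,c_j\quad(0\le j<2k).$$

The Lagrange polynomials of these nodes have coefficients bounded by $C^k$. Hence $\|\sigma_g\|_{TV}\le C^kk^{k(1-1/\beta)}\|g\|$. The first $2k$ Taylor coefficients of $g$ and $\tilde g$ agree, so

$$|(\tilde g-g)^{(j)}(x)|\le\|\sigma_g\|_{TV}\,b^{2k+1}\frac{x^{2k-j}}{(2k-j)!}.$$

The norm of the right side is at most $n^{-(1-\eta)/2+o(1)}\|g\|$. □

### A.3. Weight functions away from the origin

For types A and B put

$$x_0=\ell^{-1/2},\qquad t_n=\ell^{1/\beta},\qquad\xi(x)=\frac\ell{\sqrt{x(x\vee t_n)}}.$$

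**Lemma A.5.** *Let $G$ be of type A or B. Suppose that $x_0\le x\le n$, $R(x)\ge1/n$ and $j\le d$. There is $\psi\in L_2$ such that, for all $\Pi$ and all $t\ge x$,*

$$\Big|\int\psi f-f^{(j)}(x)\Big|\le n^{-3},\qquad\int_0^\infty\frac{\psi^2f}R\lesssim W,\qquad\int_t^\infty\frac{\psi^2f}R\lesssim We^{-\xi(x)\sqrt x(\sqrt t-\sqrt x)},$$

*where $W=(\log\ell)^{2d+2}\xi(x)^{2j+1}\{f(x)+n^{-2}\}/R(x)$. Also, $Q'(x)\lesssim\xi(x)$ for almost every such $x\ge t_0$.*

*Proof.* We smooth the even function $u\mapsto f(u^2)$. Put $v=\sqrt x$, $\rho=\sqrt{x\vee t_n}$ and $\Omega=\ell/\rho$. Then $\xi(x)=\Omega/v$ and $\Omega v\ge\ell^{1/4}$.

Let $p=\lceil\ell\rceil$, and let $\phi$ have Fourier transform $1-\tanh^{2p}\{s/(B\Omega)\}$, where $B$ is a large constant. On $|\operatorname{Im}z|\le\pi/4$ we have $|\tanh z|\le1$ and $|1-\tanh^{2p}z|\le\min(2,4pe^{-2|\operatorname{Re}z|})$. Shifting the contour of integration gives

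$$|\phi^{(i)}(u)|\lesssim(\Omega\log\ell)^{i+1}e^{-\pi B\Omega|u|/4}.$$

Write $\{(2v)^{-1}d/dv\}^j=\sum_{i\le j}c_{ij}v^{i-2j}(d/dv)^i$. On the window $u\ge n^{-5}$, $|u-v|\le\rho/2$, define

$$\psi(u^2)=\frac1{2u}\sum_{i\le j}c_{ij}v^{i-2j}\{\phi^{(i)}(v-u)+\phi^{(i)}(v+u)\}.$$

Let $\psi$ vanish elsewhere. Then

$$|\psi(u^2)|\lesssim\{\xi(x)\log\ell\}^{j+1}\,\frac vu\,e^{-\pi B\Omega|u-v|/4}.\tag{A.8}$$

*Bias.* It suffices to consider $e^{-\theta y}$. Put $C_1=b\vee16$, and suppose first that $\theta\le C_1\ell/\rho^2$. The function $e^{-\theta u^2}$ is the characteristic function of a variable $\zeta\sim N(0,2\theta)$. Convolution with $\phi$ changes its $i$-th derivative by at most

$$E|\zeta|^i\{\zeta/(B\Omega)\}^{2p}\lesssim(16C_1/B^2)^p.$$

Restriction to the window adds an error of at most $\ell^C(n^{-5}+n^{-\pi B/8})$. For large $B$ the bias is thus at most $\ell^Cn^{-4}$.

If $\theta>C_1\ell/\rho^2$, then necessarily $x>t_n$. In this case $y\ge x/4$ on the window, so $e^{-\theta y}\le n^{-4}$ there. Since $\int|\psi|\le\ell^C$, the same bound holds.

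*Variance.* We claim that $Q'(y)\lesssim\ell/\rho^2$ for $y=u^2\ge t_0$ in the window. If $x\le t_n$, this follows from $Q'(y)\lesssim y^{\beta-1}$ and $y\lesssim t_n$. If $x>t_n$, then $x/4\le y\le9x/4$. Regularity of the tail gives $1+Q(y)\lesssim1+Q(x)\lesssim\ell$, and the claim follows. Since $\ell/\rho^2\le\xi(x)$, the claim also proves the last assertion of the lemma.

On the window $|x-y|\le3\rho|u-v|$. Splitting the mixture at $\theta=C_1\ell/\rho^2$ and using the claim, we get

$$\frac{f(y)}{R(y)}\lesssim\frac{f(x)+n^{-2}}{R(x)}e^{C_2\Omega|u-v|},$$

where $C_2$ does not depend on $B$. Take $\pi B/2\ge C_2+1$ and apply (A.8). It remains to note that

$$\int_{n^{-5}}^\infty\frac{v^2}ue^{-\Omega|u-v|}du\lesssim\frac v\Omega+v^2\ell e^{-\Omega v/2}\lesssim\frac1{\xi(x)},$$

and that the part with $u\ge\sqrt t$ is at most $e^{-\Omega(\sqrt t-v)}/\xi(x)$. □

### A.4. Upper bounds

Use the upper signs. Let $\mathcal E_1$ and $\mathcal E_2$ be the events of Lemma A.1 for the two subsamples. The losses are bounded, so their complements contribute $o(n^{-1})$. Condition on a first subsample in $\mathcal E_1$. Then

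$$\hat\tau\le\tau,\qquad S(\hat\tau)P(Y>\hat\tau)\le2h_n,\qquad\hat R/R=1+o(1)\ \text{ on }[0,\hat\tau].\tag{A.9}$$

In particular, the square of the third term in the numerator of (3.1) is at most $4h_n\int_{\hat\tau}^\infty\psi^2f_\Pi/R$. For types A and B, the bound $S(t)\ge e^{-bt}$ also gives $\hat\tau\gtrsim t_n$.

Put $\Delta_j=\hat f^{(j)}-f^{(j)}$. By Lemma A.1 and the inequalities of Cauchy–Schwarz and Minkowski,

$$E[\Delta_j(x)^2;\mathcal E_2]\le\{1+o(1)\}\{f(x)+n^{-2}\}J_j(x)^2,\qquad x\le\hat\tau\wedge n.\tag{A.10}$$

New units with $Z>\hat\tau\wedge n$ contribute at most $2b^{2d}h_n+\sup_\theta\theta^{2d}e^{-\theta n}$ to the regret. Failures at times $x\le n$ with $f(x)<\ell n^{-2}$ contribute $O(\ell/n)$.

At the remaining failure times, the posterior probability of $\theta>(d+3)\ell/x$ is at most $bn^{-d-1}$. Hence $m(x,1)\le M(x)$ for large $n$, and

$$f\,|\hat m-m|(x,1)\le|\Delta_d|+2M|\Delta_0|.\tag{A.11}$$

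Indeed, if $\hat f^{(0)}>0$, then $\hat f^{(0)}|\hat m-m|\le|\Delta_d|+M|\Delta_0|$, and replacing $\hat f^{(0)}$ by $f$ adds at most $M|\Delta_0|$. Otherwise $f\le|\Delta_0|$.

In the same way, $S|\hat m-m|(z,0)\le|\Delta_{d-1}|+2b^d|\hat S_2-S|$. By Lemma A.1, the last term contributes $O(n^{-1}\int_{[0,\tau]}dG/R)=O(\ell/n)$. Also, $(f+n^{-2})/S$ is bounded on $[0,\tau]$. Thus (2.2) and (A.10) bound the conditional regret by

$$\{1+o(1)\}(\sqrt{I_1}+2\sqrt{I_2})^2+CI_3+O(h_n),\tag{A.12}$$

where, with all integrals taken over $[0,\hat\tau\wedge n]$,

$$I_1=\int J_d^2R\,dx,\qquad I_2=\int M^2J_0^2R\,dx,\qquad I_3=\int J_{d-1}^2\,dG.$$

Since $\kappa\gtrsim\ell$, we have $h_n=o(\Lambda/n)$. We shall prove that

$$nI_1\le\{1+o(1)\}\Lambda,\qquad n(I_2+I_3)=o(\Lambda).\tag{A.13}$$

As $J_j(x)\le J_j(x,\psi)+n^{-2}$ for every $\psi$, we may use any convenient weight function. Write $q=R/w$.

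**Bounds for type C.** The function $q$ is bounded above and away from zero on $[0,T)$, and it has limits at both ends. Take $\psi(y)=\partial_x^jK(x,y)w(y)$.

By Lemma A.4(i) and (2.1), the bias contributes $o(n^{-1/2})$ to $J_j$. So does the truncation term, by (A.7), because $R\lesssim h_n$ beyond $\hat\tau$. Hence

$$\sqrt nJ_j(x)\le\{1+o(1)\}\Big(\int\{\partial_x^jK(x,y)\}^2\frac{e^{b|x-y|}}{q(y)}w(y)\,dy\Big)^{1/2}+o(1).\tag{A.14}$$

By Lemma A.3, $\int e^{b|x-y|}\{q(x)/q(y)\}\,d\mu_n\to1$. This gives the bound for $I_1$. We also get $nI_2\lesssim k$.

For $v\in V$ we have $\int v^2dG=v(0)^2+2\int vv'R\lesssim\kappa\|v\|^2$. Apply this to each $e_i^{(d-1)}$ and sum over $i$. The result is $nI_3\lesssim k\kappa^{2d-1}=o(\Lambda)$.

**Bounds for types A and B on $[0,x_0]$.** Use the same $\psi$. Now $f(y)\le e^{bx_0}f(x)$ for all $y$. The function $1/q$ is bounded and tends to one at zero. Beyond $\hat\tau$ it is at most $e^{-\eta\hat\tau^\beta}$, which is bounded by a negative power of $n$.

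Thus (A.14) holds without the factor $e^{b|x-y|}$. Since $\int q(y)^{-1}d\mu_n\to1$, this interval contributes at most $\{1+o(1)\}\Lambda$ to $nI_1$. By (A.7), it contributes $O(\kappa^{2d-1})$ to $n(I_2+I_3)$.

**Bounds for types A and B beyond $x_0$.** Lemma A.5 gives

$$nR(x)J_j(x)^2\lesssim(\log\ell)^{2d+2}\xi(x)^{2j+1}\Big\{1+\ell^{7/4}e^{-\xi(x)\sqrt x(\sqrt{\hat\tau}-\sqrt x)}\Big\}+n^{-3}.$$

For $x\le\hat\tau/2$ the braces are bounded, because $\xi(x)\sqrt x(\sqrt{\hat\tau}-\sqrt x)\gtrsim\ell$. For $\hat\tau/2\le x\le\hat\tau$ this expression is at least $\xi(x)(\hat\tau-x)/3$, and $\xi(x)\asymp\xi(\hat\tau)\lesssim\xi(t_n)$.

Put $\kappa_*=\ell^2/t_n$. Then $\ell\le\kappa_*\lesssim\kappa(\log\ell)^2$ and $\xi(x)^2\le\kappa_*/x$. The contribution to $nI_1$ is therefore at most a constant times

$$(\log\ell)^{2d+2}\Big\{\int_{x_0}^\infty\xi^{2d+1}+\ell^{7/4}\xi(t_n)^{2d}\Big\}\lesssim(\log\ell)^{2d+2}\ell^{-1/4}\kappa_*^{2d}=o(\Lambda).$$

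The same bound holds for $nI_2$, because $M\lesssim\xi^d$. It holds for the part of $nI_3$ beyond $t_0$, because $dG\lesssim\xi R\,dx$ there. On $[x_0,t_0]$ we have $nJ_{d-1}^2\lesssim(\log\ell)^{2d+2}\kappa_*^{2d-1}=o(\Lambda)$.

This proves (A.13). The estimator does not depend on $\eta$. Hence (A.12) and Lemma A.3, with $\eta\to0$, give the upper bound in Theorem 3.1(i).

For Theorem 3.2, note that $\hat\tau\ge T_0$ for large $n$, by (A.9). By (A.10), the conditional risk is at most $\{b+o(1)\}\int_0^{T_0}J_d^2+o(n^{-1})$. On this interval $1/R$ is bounded, and it tends to one at zero. The bounds for $I_1$ therefore apply, and only the mass $1/\omega$ of $\mu_n$ near $(0,0)$ contributes. The risk is at most $\{b+o(1)\}\Lambda/(\omega n)$, as required. □

### A.5. Lower bounds

Use the lower signs. With $\Theta$ from Lemma A.4(ii), put

$$\Pi_0=(1-\eta)\delta_b+\frac\eta3\{\delta_0+\delta_\eta+\operatorname{Unif}(\Theta)\},\qquad\Pi_u=\Pi_0+\sum_{j<k}u_j\sigma_{e_j},$$

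where $|u_j|\le\varrho=n^{-1/2+\eta/6}$. The perturbation has total variation at most $kn^{-\eta/6}$, while each point of $\Theta$ has mass $\gtrsim1/\ell$ under $\Pi_0$. So $\Pi_u\in\mathcal P$ and $d\Pi_u/d\Pi_0=1+o(1)$ uniformly. The corresponding density and survival function satisfy

$$f_u=f_0+\sum_ju_j\tilde e_j=\{1+o(1)\}f_0,\qquad S_u\ge\eta/4.$$

Put $s=R/(f_0w)$. Call $0$ an *edge*, and also $T$ for type C. We use only three properties of $G$:

(a) $s$ is bounded, uniformly in $n$.

(b) At each edge, $s$ converges uniformly in $n$ to a limit that is bounded away from zero.

(c) $\int R/w<\infty$.

They follow from Definition 2.1, (2.1), $f_0(0)\ge(1-\eta)b$ and $f_0(x)\gtrsim e^{-\eta x}$. If the type A construction with $c=0$ is used, then $w=e^{2\eta x}$ and all three hold for *every* $G$. So the argument below also proves Theorem 3.1(ii).

For $v\in\mathbb R^k$ write $g=\sum v_je_j$, so that $\|g\|=|v|$. The Fisher information of one observation in direction $v$ is

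$$\mathcal J_u(v)=\int\frac{\tilde g^2R}{f_u}+\int\Big(\int_0^y\tilde g\Big)^2\frac{G(dy)}{S_u(y)}.$$

For any measurable set $A$, the Cauchy–Schwarz inequality and Fubini's theorem give

$$\int\Big(\int_0^ygI_A\Big)^2G(dy)\le\|gI_A\|^2\int_A\frac Rw.$$

By (a) and (c), both terms of $\mathcal J_u$ are thus bounded quadratic forms on $L_2(w)$. By Lemma A.4(ii), we may replace $\tilde g$ with $g$ at a cost of $o(|v|^2)$. Splitting $g$ over $A$ and its complement, we obtain, uniformly in $u$,

$$\mathcal J_u(v)\le\int g^2sw+C|v|^2\int_A\frac Rw+C\|gI_{A^c}\|^2+o(|v|^2).\tag{A.15}$$

Give the $u_j$ independent prior densities $\varrho^{-1}\cos^2\{\pi u_j/(2\varrho)\}$ on $[-\varrho,\varrho]$. The van Trees inequality (Gill & Levit, 1995) states that, for a smooth functional $\Phi(u)$, any estimator $\hat\Phi$ and any direction $v\ne0$,

$$E\{\hat\Phi-\Phi(u)\}^2\ge\frac{(E\,\partial_v\Phi)^2}{nE\mathcal J_u(v)+\pi^2|v|^2/\varrho^2}.\tag{A.16}$$

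Here $\varrho^{-2}=o(n)$.

At time $x$ choose the direction $v_x=(e_j^{(d)}(x))_{j<k}$, which corresponds to $g_x=\partial_x^dK(x,\cdot)$. Regard $(x,y)$ as random with law $\mu_n$, and let $o_P$ refer to this law. Then $x$ has density $|v_x|^2w(x)/\Lambda$. Given $x$, the variable $y$ has density $g_x^2w/|v_x|^2$.

By Lemma A.3, $x$ and $y$ approach the same edge in probability. By (a) and (b), $\int|s(y)-s(x)|\,d\mu_n\to0$, and $s(x)$ is bounded away from zero with probability tending to one. Apply (A.15) with $A$ a neighbourhood of the edges, and then shrink $A$, using (c). This gives

$$\sup_u\mathcal J_u(v_x)\le\{1+o_P(1)\}\,s(x)|v_x|^2.\tag{A.17}$$

Next put $E_n(x)^2=\sum_j\{(\tilde e_j-e_j)^{(d)}(x)^2+\tilde e_j(x)^2\}$. Then $\int E_n^2w=O(k)=o(\Lambda)$, so $E_n(x)/|v_x|=o_P(1)$. Since $g_x^{(d)}(x)=|v_x|^2$, the Cauchy–Schwarz inequality gives

$$\tilde g_x^{(d)}(x)=\{1+o_P(1)\}|v_x|^2,\qquad\tilde g_x(x)=o_P(1)|v_x|^2.\tag{A.18}$$

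Take $\Phi(u)=f_u^{(d)}(x)/f_u(x)$, which is the Bayes rule at $(x,1)$ up to sign. As $|\Phi|\le b^d$, we have, uniformly in $u$,

$$\partial_{v_x}\Phi=\frac{\tilde g_x^{(d)}(x)-\Phi\,\tilde g_x(x)}{f_u(x)}=\{1+o_P(1)\}\frac{|v_x|^2}{f_0(x)}.$$

By (A.16) and (A.17), there is a set of values of $x$, of probability tending to one, on which every rule satisfies

$$E\big[(\hat m-m)^2(x,1)f_u(x)\big]R(x)\ge\{1-o(1)\}\frac{|v_x|^2R(x)}{nf_0(x)s(x)}=\{1-o(1)\}\frac{|v_x|^2w(x)}n.$$

Integration over this set shows that the Bayes average of the regret is at least $\{1-o(1)\}\Lambda/n$. Lemma A.3 and $\eta\to0$ give the lower bounds in both parts of Theorem 3.1.

For Theorem 3.2, take $\Phi(u)=f_u^{(d)}(x)$ instead. On such a set, (A.16)–(A.18) bound the Bayes mean squared error below by $\{1-o(1)\}|v_x|^2/\{ns(x)\}$. As $x\to0$,

$$\frac1{s(x)w(x)}=\frac{f_0(x)}{R(x)}\to f_0(0)\ge(1-\eta)b.$$

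Every small neighbourhood of zero has probability tending to $1/\omega$. The minimax risk is therefore at least $\{1-\eta-o(1)\}\,b\Lambda/(\omega n)$. Letting $\eta\to0$ completes the proof. □
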